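# The Narrowest Glycemic Safety Tube: Sharp Bounds for Small Sensor Error, Short Latency and Fast Pumps

Claude

*Autonomous unpublished manuscript*

## Abstract

People with type 1 diabetes depend on infused insulin, which cannot be withdrawn once given. Glycemic Safety Tube Control provides sufficient conditions for keeping glucose in a prescribed band, but does not determine how narrow that band can be. This paper studies the question for the Bergman minimal model started at rest, with intravenous insulin and unannounced meals absorbed through a two-compartment gut of bounded content. We assume that the infusion which would exactly cancel the meals stays above a positive level. Let $\Delta$ bound the sensor error, $T_s$ be the sampling period, $\tau$ the sensor delay, $\overline u$ the pump limit, and $N\le\infty$ the number of bites allowed per hour. When $\Delta$, $T_s$, $\tau$ and $1/\overline u$ are small, the least tube width is, up to constant factors,

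$$(T_s+\tau+1/\overline u)^{3/2}+\min\{(N\Delta)^{3/4},\ \Delta^{3/5}\}.$$

The lower bound holds even if the patient is known. The upper bound is attained by one closed-form controller that identifies no parameters and never lets glucose fall below its basal value. For a known patient with an exact continuous sensor, whose insulin dynamics are at least as fast as the gut, we also find the leading constant.

**Keywords:** Artificial Pancreas Systems; Safety Tubes; Performance Limits; Nonnegative Control; Sensor Error; Parametric Uncertainty

## 1 Introduction

In type 1 diabetes, blood glucose must be regulated by external insulin. An artificial pancreas does this with a glucose sensor, a pump and a control law, and aims at the clinical range of 70–180 mg/dL [2]. The two possible dosing errors have different costs. A missing dose can be supplied later, whereas an excess dose can be countered only by stopping the pump. The controller must therefore wait for evidence of a meal before treating it, and glucose rises in the meantime.

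Singh, Das, Basu and Jagtap [1] recently introduced the Glycemic Safety Tube. Building on prescribed performance control [5, 6], they derive sufficient conditions under which a closed-form law keeps the Bergman model [3] within given bounds, despite uncertain parameters, estimation errors and a pump limit. Their theorem allows any bounded meal disturbance, while their simulations use the gut model of Hovorka et al. [4]. They list sensor delay and subcutaneous delivery as future work. Their results do not say how far the tube can be tightened by a better controller or better hardware.

The closest work on performance limits treats known meals. Goodwin et al. [7] showed that, in linear positive models, insulin that acts more slowly than food forces a trade-off between high and low glucose. Townsend, Seron and coauthors [8, 9] characterized optimal pulse inputs for a given meal. The effect of sensing and actuation on controller design is studied in [10]. In general control theory, third-order sliding modes achieve accuracy of order $\Delta+T_s^3$ [11], and sampling lower bounds follow from indistinguishable disturbances [12]. Those results concern two-sided inputs and bounded matched disturbances. Here the input is one-sided and the matched disturbance is a measure. We know of no earlier matching bounds in this setting.

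We work with the Bergman model and the gut model of [4], and prove the following.

- **The least width.** Under a positive insulin reserve, and for small error, latency and inverse pump limit, the narrowest tube has the order given in the abstract (Theorem 3.1). Sensor error enters as $\Delta^{3/4}$ for separate meals and as $\Delta^{3/5}$ for unrestricted eating.
- **A controller attaining it.** The law uses second differences of the readings over several windows. It attains the optimal order simultaneously for all patients in a compact uncertainty set.
- **The exact constant.** For a known patient with an exact continuous sensor and insulin rates no smaller than the gut rate, the width is determined up to a factor $1+o(1)$ (Theorem 4.1).
- **The role of the assumptions.** The width stays above a positive constant, for all hardware, if the reserve is negative, if insulin passes through an additional compartment, or if the disturbance is only assumed bounded (Proposition 4.2).

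Several ingredients are borrowed. The composite error is the usual sliding variable [15], and the use of several windows comes from adaptive estimation [14]. The first stage of the lower bound is a local form of Hörmander's one-sided derivative inequality [13]. All estimates that we need are proved below.

## 2 System Description and Problem Formulation

This section specifies the patients, meals and hardware, and defines the quantity to be minimized.

### 2.1 System Model

Let $G$ and $I$ be the deviations of glucose and plasma insulin from their basal values $G_b$ and $I_b$, and let $X$ be the remote insulin action. As in [1],

$$\dot G=-S_GG-X(G+G_b)+D,\qquad \dot X=-P_2X+P_3I,\qquad \dot I=-n(I+I_b)+u/V. \tag{1}$$

The meal disturbance is produced by the two-compartment gut of [4]:

$$\dot Q=-kQ+\mu,\qquad \dot D=-kD+Q. \tag{2}$$

The intake $\mu$ is a nonnegative measure on $[0,\infty)$, and we call its atoms *bites*. A bite that eventually delivers $M$ mg/dL of glucose has mass $k^2M$. For $t<0$, all states vanish and $u=nVI_b$. Signals with jumps are taken right-continuous. Units are fixed, with one hour as the unit of time except in Section 5.

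**Assumption 1.** The constant vector $(S_G,P_2,P_3,n,V,G_b,I_b,k)$ lies in a known compact set $\mathcal P\subset(0,\infty)^8$.

This includes the parameter boxes of [1] and also allows an uncertain absorption rate.

**Assumption 2.** The intake satisfies $Q(t)\le m$ for all $t$, where $m>0$ is known. If $N$ is a positive integer, the intake consists of bites, at most $N$ in any interval of unit length. If $N=\infty$, there is no further restriction.

Thus only the gut content is bounded, and meal times and sizes are unknown. Integrating (2) gives

$$0\le D\le m/k,\qquad \mu([t-a,t])\le m(1+ka)\quad(a\ge0). \tag{3}$$

**Assumption 3.** Readings $z(t')=G(t')+\nu(t')$, with $|\nu|\le\Delta$, are taken at the times $t'\in T_s\mathbb Z$ and become available at time $t'+\tau$. If $T_s=0$, they are taken at all times and $\nu$ is Borel. We require $T_s+\tau>0$. The input satisfies $u(t)\in[0,\overline u]$.

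The errors are otherwise arbitrary. A *controller* is any deterministic rule that produces a measurable input from the readings available so far. It may have unlimited memory and computing power.

### 2.2 Control Objective

**Problem 2.1.** Determine the infimum $W$ of $\overline G-\underline G$ over all tubes for which one controller ensures

$$G(t)\in[\underline G,\overline G],\qquad \forall t\ge0,$$

for every patient, intake and sensor error allowed by Assumptions 1–3.

The answer is expressed through the *effective latency*

$$\ell=\ell_1+\min\{(N\Delta)^{1/2},\Delta^{2/5}\},\qquad \ell_1=T_s+\tau+1/\overline u. \tag{4}$$

For $N=\infty$ the minimum means $\Delta^{2/5}$. Note that $\Delta\le\ell^2$ whenever $\ell\le1$. Throughout, $c$ and $C$ are positive constants that depend only on $\mathcal P$ and $m$ and may change from line to line.

### 2.3 Meal–Insulin Balance

Write $p(\partial)=(\partial_t+P_2)(\partial_t+n)$, $\theta=G_bP_3/V$ and $b=G_bP_3nI_b$. Define

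$$\xi=D-G_bX,\qquad \chi=\dot\xi+P_2\xi=Q+(P_2-k)D-G_bP_3I. \tag{5}$$

Here $\xi$ is the net glucose flux at the basal level, and $\chi$ measures food not yet covered by insulin. In the sense of distributions, (1) and (2) give

$$\dot G=\xi-(S_G+X)G,\qquad p(\partial)\xi=\dot\chi+n\chi=\mu+F-\theta u, \tag{6}$$

where

$$F=b+(P_2+n-2k)Q+(P_2-k)(n-k)D. \tag{7}$$

By (3), $|F|\le C$. Also, $\mu+F=b+p(\partial)D$.

**Lemma 2.2.**

(a) At times when $|G|\le G_b/2$ and $|\dot G|\le1$,

$$\dddot G=\mu+F-\vartheta u+E,\qquad \theta/2\le\vartheta\le2\theta,\qquad |E|\le C(|G|+|\dot G|+|\ddot G|).$$

(b) If $|G|\le\rho\le G_b/2$ at all times, then every smooth, compactly supported $\psi$ satisfies

$$\Big|\int\xi\psi\Big|\le C\rho\int(|\psi|+|\dot\psi|).$$

**Proof.** For (a), differentiate the first equation of (6) twice and use $G_b\,p(\partial)X=\theta u-b$. This gives $\vartheta=\theta(1+G/G_b)$ and

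$$E=\big[b/G_b+(P_2+n)\dot X+P_2nX\big]G-2\dot X\dot G-(S_G+X)\ddot G-(P_2+n)\dot\xi-P_2n\xi.$$

From $X=(D-\dot G-S_GG)/(G+G_b)$ we obtain $|X|\le C$ and $|\dot X|\le C(1+|\ddot G|)$. Together with $\xi=\dot G+(S_G+X)G$, these bound $E$.

For (b), the same formula for $X$ gives

$$\xi=G_b\frac{d}{dt}\ln(1+G/G_b)+\frac{(D+S_GG_b)G}{G+G_b}.$$

Integrate the first term by parts. ∎

Part (a) shows that glucose behaves locally as a triple integrator. A bite raises $\ddot G$ instantly, and a fast pump can lower it quickly. However, the controller can raise $\ddot G$ only at a bounded rate. This asymmetry determines all the exponents below.

## 3 Control Design

The controller first estimates a composite error at several resolutions. It then delivers the largest dose that the estimates justify. For a design constant $K\ge1$, set

$$\delta=K\sqrt\ell,\qquad \lambda=1/\delta.$$

### 3.1 Stage I: Estimation of the Composite Error

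Define

$$w=\dot G+\lambda G,\qquad s=\dot w+\lambda w.$$

If $s\ge0$ at all times, then $w\ge0$ and $G\ge0$.

Small values of $s$ need long windows to be seen through the sensor error. For $j\ge0$, introduce the levels

$$x_j=2^j\sqrt\ell,\qquad h(x)=\ell_1+4\sqrt{\Delta/x}.$$

Let $h_j$ be $h(x_j)$ rounded up to a multiple of $T_s$, with no rounding if $T_s=0$. Then $h_j$ is nonincreasing in $j$, and

$$h(x_j)\le h_j\le2h(x_j),\qquad h(x_0)\le5\ell^{3/4}\quad(\ell\le1). \tag{8}$$

In particular, $\lambda h_j\le1$ for small $\ell$.

Let $t'$ be the time of the latest reading available at time $t$. Put $\eta_j=(1-e^{-\lambda h_j})/\lambda$ and

$$\hat s_j(t)=\eta_j^{-2}\big[z(t')-2e^{-\lambda h_j}z(t'-h_j)+e^{-2\lambda h_j}z(t'-2h_j)\big].$$

Without sensor error, this equals

$$\eta_j^{-2}\int_0^{h_j}\!\!\int_0^{h_j}e^{-\lambda(a+a')}s(t'-a-a')\,da\,da',$$

a weighted mean of $s$ within $[t-3h_j,t]$. Since $\eta_j\ge h_j/2$, sensor error changes it by at most $16\Delta/h_j^2\le x_j$.

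### 3.2 Stage II: Dose Selection

Let $J$ be the least index with $x_J\ge m$. Level $j\le J$ *fires* at time $t$ if $\hat s_j(t)\ge2x_j$. By Stage I, firing has two properties.

- **(P1)** If level $j$ fires at time $t$, then $s\ge x_j$ somewhere in $[t-3h_j,t]$.
- **(P2)** If $j\le J$ and $s\ge3x_j$ throughout $[t-3h_j,t]$, then level $j$ fires at time $t$.

The control law is

$$u(t)=\kappa\max\Big\{\frac{x_j}{h_j}:\ j\text{ fires at }t\Big\},\qquad \kappa=\min\Big\{\frac1{2m},\ \frac1{100\max_{\mathcal P}\theta}\Big\}, \tag{9}$$

with $u(t)=0$ if no level fires. It requires $O(\log(1/\ell))$ second differences. As in [1], the only patient-specific information used is $G_b$, which converts readings to deviations.

### 3.3 Feasibility Condition

Define the *insulin reserve* $\sigma$ as the infimum of $F(t)$ over all times, all patients in $\mathcal P$ and all intakes with $Q\le m$. We require

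$$\sigma>0. \tag{FC}$$

*Interpretation:* By (6), the infusion $(\mu+F)/\theta$ would hold glucose exactly at its basal value. Condition (FC) says that this ideal infusion stays above a positive level, so that stopping the pump always has some corrective effect. If $k\le\min\{P_2,n\}$ for all patients, then $F\ge b$, and (FC) holds for every $m$.

### 3.4 Main Result

**Theorem 3.1.** *Under Assumptions 1–3, there are constants $K,c,C,\ell^*>0$, depending only on $\mathcal P$ and $m$, such that the following hold whenever $\ell\le\ell^*$.*

*(i) If (FC) holds, the law (9) ensures $u(t)\in[0,\overline u]$ and*

$$0\le G(t)\le C\ell^{3/2},\qquad\forall t\ge0.$$

*(ii) With or without (FC), $W\ge c\ell^{3/2}$. This remains true if the controller is told the patient's parameters.*

**Proof of (i).** The proof has three stages. We choose $K$ in Stage III and $\ell^*$ after $K$, so $\delta$ is as small as needed. No constant $C$ in the three stages depends on $K$.

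Since $x_J<2m$ and $h_j\ge1/\overline u$, the law (9) gives $u\le\overline u$.

Let $t^*>0$ be the supremum of the times $t$ such that

$$s\ge-\delta^2\quad\text{and}\quad|w|\le\sigma\delta^2/6\qquad\text{on }[0,t].$$

We work on $[0,t^*)$. There $|G|\le\sigma\delta^3/6$ and $|\dot G|\le C\delta^2$. Moreover, $\ddot G=s-2\lambda w+\lambda^2G$, so $|\ddot G|\le|s|+C\delta$. Lemma 2.2(a) yields

$$\dot s=\mu+\phi-\vartheta u,\qquad \phi=F+E+2\lambda s-3\lambda^2w+\lambda^3G, \tag{10}$$

with $|E|\le C(|s|+\delta)$. We have $F-3\lambda^2|w|-\lambda^3|G|\ge\sigma/3$ and $E+2\lambda s\ge-C\delta$. Hence

$$0<\phi\le C(1+\lambda|s|),\qquad \vartheta\kappa\le1/50. \tag{11}$$

**Stage I: The controller never overdoses.** We claim that

$$\text{level }j\text{ fires only when }s\ge x_j/2, \tag{12}$$

and that, for all $j\ge0$ and $0\le t'\le t<t^*$,

$$s(t)\ge\min\{s(t'),x_j\}-\frac{x_j}{50h_j}(t-t'). \tag{13}$$

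For $j\ge J$ we always have $u\le\kappa x_j/h_j$, so (13) follows from (10) and (11).

We proceed by downward induction. If (13) holds for $j$, then (P1) shows that $s\ge x_j-3x_j/50$ whenever level $j$ fires. This is (12) for $j$.

Now suppose that (12) holds for all levels above $j$. None of them fires while $s<x_j$, so $\dot s\ge-x_j/(50h_j)$ at such times. Integrate from the last time in $[t',t]$ at which $s\ge x_j$, or from $t'$ if there is none. Since $s$ has no downward jumps, this gives (13) for $j$ and completes the induction.

By (12), $u=0$ while $s<x_0/2$, and then $s$ is nondecreasing. Therefore $s\ge0$, $w\ge0$ and $G\ge0$.

We also need an upper bound on $s$. By (10), the variable $\tilde s=s-3\lambda w\le s$ satisfies

$$\dot{\tilde s}=\mu+F+E-\vartheta u-\lambda s+\lambda^3G\le\mu+C-\tfrac\lambda2\tilde s.$$

As $\lambda/2\ge k$, comparison with (2) gives $\tilde s\le Q+C\delta$. Thus

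$$0\le s\le2m. \tag{14}$$

**Stage II: Meals are covered quickly.** Let $\mathcal J=(t_0,t_0']\subset[0,t^*)$ have length at most $\delta$. We show that

$$\int_{\mathcal J}s\le CK\ell. \tag{15}$$

Introduce the concave $C^1$ potential

$$\Lambda(x)=\int_0^xh(\max\{x',x_0\})\,dx'\le\ell_1x+8\sqrt{\Delta x}.$$

The chain rule and (10) give $d\Lambda(s)=\omega^+-\omega^-$ for two nonnegative measures. The measure $\omega^-$ has density $\Lambda'(s)\vartheta u$. The measure $\omega^+$ has density $\Lambda'(s)$ with respect to $\phi\,dt$ plus the non-atomic part of $\mu$. At each bite it has an atom equal to the jump of $\Lambda(s)$.

*The contribution of the intake to $\omega^+(\mathcal J)$ is at most $C\ell$.* By (3), $\mu(\mathcal J)\le2m$. If $\Delta^{2/5}\le\ell$, the contribution is at most $2m\,h(x_0)\le C\ell$. Otherwise $N$ is finite and $(N\Delta)^{1/2}\le\ell$. There are then at most $N$ bites in $\mathcal J$, of masses $\beta_i$. By concavity and the Cauchy–Schwarz inequality, they contribute at most

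$$\sum_i\Lambda(\beta_i)\le2m\ell_1+8\sqrt{2mN\Delta}\le C\ell.$$

By (8) and (11), the contribution of $\phi$ is at most $C\ell^{3/4}(\delta+\lambda\int_{\mathcal J}s)$. By (14), $\omega^-(\mathcal J)\le\omega^+(\mathcal J)+\Lambda(2m)$, and $\Lambda(2m)\le C\ell$. Hence

$$(\omega^++\omega^-)(\mathcal J)\le CK\ell+C\ell^{1/4}\int_{\mathcal J}s. \tag{16}$$

Next we divide $\mathcal J$ into blocks $(t_i,t_{i+1}]$. Given $t_i$, choose $j$ with

$$8x_j\le\max\{s(t_i),8x_0\}<16x_j.$$

By (14), $j\le J$. The block ends when $s$ first reaches or exceeds $32x_j$, when time $4h_j$ has elapsed, or at $t_0'$, whichever happens first. The integral of $s$ over the block is at most $128x_jh_j$. Note that $h(32x_j)\ge h_j/12$. Every block falls under one of four cases.

1. *The block ends with $s\ge32x_j$.* Its $\omega^+$-measure is at least $\Lambda(32x_j)-\Lambda(16x_j)\ge x_jh_j$.

2. *The block lasts $4h_j$, and $s(t_i)\ge8x_0$.* Then $s(t_i)\ge x_{j+3}$, and $h_{j+3}\ge h_j/6$. Applying (13) at level $j+3$ gives $s\ge8x_j(1-24/50)>3x_j$ throughout the block. By (P2), level $j$ fires during its last $h_j$ time units. Its $\omega^-$-measure is therefore at least $h(32x_j)(\theta/2)\kappa x_j\ge cx_jh_j$.

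3. *The block lasts $4h_j$, and $s(t_i)<8x_0$.* Then $j=0$, and $s<32x_0$ inside the block.

4. *The block ends at $t_0'$.* This happens once, and $128x_jh_j\le C\ell$.

There are finitely many blocks, since each block in cases 1–3 uses a fixed positive amount of measure or time. Summing over them gives

$$\int_{\mathcal J}s\le C(\omega^++\omega^-)(\mathcal J)+32x_0\delta+C\ell.$$

Here $x_0\delta=K\ell$. Substituting (16) and taking $\ell$ small proves (15).

**Stage III: Invariance of the tube.** Divide the past into intervals of length $\delta$. By (15),

$$w(t)=\int_0^te^{-\lambda(t-t')}s(t')\,dt'\le CK\ell\sum_{i\ge0}e^{-i}\le\frac{C\delta^2}{K}.$$

Choose $K$ so that the last expression is at most $\sigma\delta^2/12$.

Both conditions defining $t^*$ now hold with a strict margin. The function $w$ is continuous, and $s$ is right-continuous with only upward jumps. A finite $t^*$ could therefore be increased, so $t^*=\infty$. We conclude that $0\le G\le\sigma K^3\ell^{3/2}/6$ at all times. ∎

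**Proof of (ii).** Fix a patient. Suppose that a controller holds a tube of width at most $\varepsilon^3$, where $\varepsilon$ is below a small constant. It suffices to prove $\ell\le C\varepsilon^2$, since this gives $W\ge c\min\{1,\ell^{3/2}\}$.

As $G(0)=0$, we have $|G|\le\varepsilon^3$ in every admissible run.

**Stage I: Restrictions on every safe run.** Let $\varphi(t)=\varphi_0((t-t_0)/\varepsilon)$ for a fixed smooth bump $\varphi_0\ge0$. Lemma 2.2(b) gives

$$\Big|\int\chi\varphi\Big|=\Big|\int\xi\,(P_2\varphi-\dot\varphi)\Big|\le C\varepsilon^2. \tag{17}$$

Suppose that $\chi(t_0)<0$ in some run. Remove all intake after $t_0$. The new run is admissible and, by causality, agrees with the old one up to $t_0$. Since $u\ge0$, equation (6) gives

$$\chi\le\chi(t_0)/2+C\varepsilon\qquad\text{on }[t_0,t_0+\varepsilon].$$

Apply (17) with $\varphi_0$ supported in $[0,1]$. We obtain a constant $C_1$ such that

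$$\chi\ge-C_1\varepsilon\qquad\text{at all times in every run.} \tag{18}$$

Now integrate the nonnegative function $\chi+C_1\varepsilon$ against a bump that is at least one on $[0,\varepsilon]$. By (17), there is a constant $C_2$ such that

$$\int_0^\varepsilon\max\{\chi,0\}\le C_2\varepsilon^2\qquad\text{in every run.} \tag{19}$$

We also need the effect of one extra bite of mass $\beta$ when the input is held fixed. Both $X$ and $I$ are then unchanged. At time $a\le\varepsilon$ after the bite, $D$ has increased by $\beta ae^{-ka}$. Since $u\ge0$, we have $X\ge-P_3I_b/P_2$. By (1) and (5), the changes in $\chi$ and $G$ satisfy

$$\chi_{\rm diff}=\beta e^{-ka}\big(1+(P_2-k)a\big)\ge\beta/2,\qquad 0\le G_{\rm diff}\le\beta a^2. \tag{20}$$

**Stage II: Latency and pump limit.** Consider one bite of mass $m$ at time zero, with exact readings. Before time $T_s+\tau$, the available readings equal those of the fasting run, and hence so does the input. Apply (18) to the fasting run and add (20). This gives $\chi\ge m/4$ for $0\le t<\min\{T_s+\tau,\varepsilon\}$. By (19),

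$$T_s+\tau\le C\varepsilon^2.$$

In the same run, $\chi(0)=m$, and (6) gives $\chi(t)\ge me^{-nt}-Ct-\theta\overline ut$. Thus $\chi\ge m/4$ for $0\le t\le\min\{m/(4\theta\overline u),\varepsilon\}$. By (19),

$$1/\overline u\le C\varepsilon^2.$$

**Stage III: Sensor error.** Assume $\Delta>0$. Fix $C_3>4\max\{C_1,C_2\}$ and put

$$N'=\min\Big\{N,\Big\lfloor\frac m{C_3\varepsilon}\Big\rfloor\Big\},\qquad \beta=\frac m{N'},\qquad a_0=\min\Big\{\sqrt{\frac\Delta\beta},\frac\varepsilon{N'}\Big\}.$$

The *main run* has exact readings and bites of mass $\beta$ at the times $t_i=(i-1)a_0$, for $1\le i\le N'$. It is admissible.

For each $i$, keep only the first $i-1$ bites and apply the input of the main run in open loop. By (20), the resulting glucose differs from that of the main run by at most $\beta a_0^2\le\Delta$ up to time $t_i+a_0$. Use this difference as the sensor error up to that time, and use zero error afterwards. The controller then receives the readings of the main run and produces the same input until $t_i+a_0$.

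This comparison run is therefore an admissible closed-loop run, and it satisfies (18). By (20), the main run has

$$\chi\ge\beta/2-C_1\varepsilon\ge\beta/4\qquad\text{on }[t_i,t_i+a_0).$$

These $N'$ intervals are disjoint and lie in $[0,\varepsilon]$. Hence (19) gives $ma_0/4\le C_2\varepsilon^2$.

Since $\varepsilon/N'\ge C_3\varepsilon^2/m>4C_2\varepsilon^2/m$, we must have $a_0=\sqrt{N'\Delta/m}$. It follows that $N'\Delta\le C\varepsilon^4$. If $N'=N$, then $(N\Delta)^{1/2}\le C\varepsilon^2$. Otherwise $N'\ge c/\varepsilon$, and $\Delta^{2/5}\le C\varepsilon^2$. Together with Stage II, this proves $\ell\le C\varepsilon^2$. ∎

Stage III explains why unrestricted eating is harder. Each small bite is treated only after it becomes visible, and the next bite arrives at that moment.

## 4 Exact Constant and Role of the Assumptions

### 4.1 The Leading Constant for a Known Patient

When the patient is known and the sensor is exact and continuous, the two bounds can be made to agree asymptotically.

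**Theorem 4.1.** *Under Assumptions 1–3, let $\mathcal P$ consist of one patient with $k\le\min\{P_2,n\}$. Let $\Delta=T_s=0$ and $\tau>0$. Define*

$$v=m\tau+\frac{m^2}{2\theta\overline u},\qquad f=b+(P_2+n-2k)m.$$

*As $\ell=\tau+1/\overline u\to0$, uniformly in $N$,*

$$W=(1+o(1))\,\frac{4\sqrt6}{27}\,\frac{v^{3/2}}{\sqrt f}.$$

*Interpretation:* A full meal raises the glucose slope by about $v$ before the pump can cover it. The quantity $f$ is the reserve available just after that meal.

**Proof.** Note that $c\ell\le v\le C\ell$.

**Stage I: Lower bound.** We may assume that the width is at most $C\ell^{3/2}$, so that (18) holds with $\varepsilon=O(\sqrt\ell)$. Give one bite of mass $m$ at time zero, and put

$$t_1=\tau+\frac m{\theta\overline u},\qquad T=\sqrt{6v/f}.$$

On $[0,t_1+T]$, equations (6) and (18) give $-o(1)\le\chi\le C$. On this interval we also have $\xi=o(1)$, $X=o(1)$ and $F=f+o(1)$.

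Comparison with the fasting run, using (18) and (20), gives $\chi\ge m-o(1)$ on $[0,\tau]$. By (6), $\chi(t)\ge m-o(1)-\theta\overline u(t-\tau)$ on $[\tau,t_1]$. Integrating $\dot\xi+P_2\xi=\chi$ yields

$$\xi(t_1)\ge(1-o(1))v.$$

Let $Y(t)=\int_{t_1}^{t_1+t}\xi$ for $0\le t\le T$. By (6),

$$\dddot Y=F-\theta u-(P_2+n)\chi+P_2^2\xi\le f+o(1).$$

Interpolate $Y$ by a quadratic at the nodes $0,0,T$. The remainder at $t$ is $t^2(t-T)$ times a weighted mean of $\dddot Y/6$. At $t=T/3$ this gives

$$Y(T/3)-\tfrac19Y(T)\ge\tfrac29T\,\xi(t_1)-\tfrac2{27}T^3\,\frac{f+o(1)}6\ge(1-o(1))\tfrac4{27}vT.$$

By (6), $G(t_1+t)-G(t_1)=Y(t)+O(\ell^2)$. Therefore

$$\overline G-\underline G\ge G(t_1+T/3)-\tfrac89G(t_1)-\tfrac19G(t_1+T)\ge(1-o(1))\tfrac4{27}vT,$$

which is the required lower bound.

**Stage II: Scheduling the doses.** For the upper bound it suffices to treat $N=\infty$. The controller computes $X$ from its own input. Equations (1) and (2) then determine $\mu$ on $[0,t-\tau)$ from the readings.

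Fix $\gamma\in(0,1)$ and set

$$R=(1-\gamma)\theta\overline u,\qquad v_R=m\tau+\frac{m^2}{2R},\qquad T=\sqrt{\frac{6v_R}{(1-\gamma)f}}.$$

In the rest of the proof, constants may depend on $\gamma$.

Label the food by its cumulative mass $\zeta>0$. Label $\zeta$ is eaten at time $t_e(\zeta)=\inf\{t:\mu([0,t])\ge\zeta\}$. It is dosed by a first-come, first-served queue of rate $R$, at time

$$t_d(\zeta)=\tau+\sup_{0<\zeta'\le\zeta}\Big\{t_e(\zeta')+\frac{\zeta-\zeta'}R\Big\}.$$

Thus labels are dosed at rate at most $R$. Write $L(\zeta)=t_d(\zeta)-t_e(\zeta)$ for the waiting time. If $a=t_e(\zeta)-t_e(\zeta')$, then (3) bounds the expression in braces by

$$t_e(\zeta)-a+m(1+ka)/R. \tag{21}$$

Hence $\tau\le L\le\tau+m/R$ once $R\ge mk$.

Call $\zeta$ *open* at time $t$ if $t_e(\zeta)\le t\le t_d(\zeta)+T$. Put $\zeta_0=\mu([0,t-2T))$. An open label was eaten after $t-3T/2$, so it exceeds $\zeta_0$. For $\zeta'\le\zeta_0$ we then have $a\ge T/2$, and (21) is less than $t_e(\zeta)$. Such $\zeta'$ do not affect the supremum, so

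$$L(\zeta)\le\tau+(\zeta-\zeta_0)/R\qquad\text{for open }\zeta.$$

By (3), the labels above $\zeta_0$ eaten by time $t$ have total mass at most $(1+o(1))m$. Consequently, for $0\le x\le(1+o(1))m$,

$$\int_{\text{open }\zeta\le\zeta_0+x}L\,d\zeta\le x\tau+\frac{x^2}{2R}\le(1+o(1))\frac xm\,v_R. \tag{22}$$

**Stage III: The dose for each label.** Let $H(t)=\int_0^tae^{-ka}\,da$ for $t\ge0$, and $H(t)=0$ for $t<0$. For a waiting time $L$, define $Y_L=H$ on $(-\infty,L]$, $Y_L=0$ on $[L+T,\infty)$, and

$$Y_L(L+t)=\Big[H(L)+\Big(\dot H(L)+\frac{2H(L)}T\Big)t\Big]\Big(1-\frac tT\Big)^2,\qquad0\le t\le T.$$

This function is $C^1$. Since $L=O(\ell)$ and $T$ has order $\sqrt\ell$,

$$0\le Y_L\le(1+o(1))\tfrac4{27}LT,\qquad|\dot Y_L|\le CL. \tag{23}$$

On the cubic piece, $\ddot Y_L=o(1)$ and $\dddot Y_L=6L/T^2+o(1)$.

The measure $U_L=\partial_t\,p(\partial)(H-Y_L)$ is supported on $[L,\infty)$. It has an atom of mass $1+o(1)$ at $L$ and a nonnegative atom of mass $o(1)$ at $L+T$. For $t>L$ its density is

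$$g(t)-\mathbf 1_{\{t<L+T\}}\big(6L/T^2+o(1)\big),$$

where

$$g(t)=\big[P_2+n-2k+(P_2-k)(n-k)t\big]e^{-kt}\ge0.$$

Define the input by

$$\theta u=b+\int U_{L(\zeta)}\big(\cdot-t_e(\zeta)\big)\,d\zeta.$$

This rule is causal, because each label contributes only from its dosing time onward. After integration over $\zeta$, the atoms produce a nonnegative density of at most $(1+o(1))R$, which we evaluate as a left derivative. The other terms are $O(1)$. Hence $u\le\overline u$ for small $\ell$.

To check that $u\ge0$, let $x$ be the mass of the labels above $\zeta_0$ that have been dosed by time $t$. These were eaten within the last $2T$ time units, and $f=b+mg(0)$. By (22) and the choice of $T$,

$$\theta u\ge b+xg(0)-(1-\gamma)\frac xmf-o(1)=b\Big(1-\frac xm\Big)+\gamma\frac xmf-o(1)\ge\gamma b-o(1).$$

Thus the input is admissible.

**Stage IV: The resulting tube.** Since $G_b\,p(\partial)X=\theta u-b$, linearity gives $\xi=\dot Y$, where now

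$$Y(t)=\int Y_{L(\zeta)}\big(t-t_e(\zeta)\big)\,d\zeta.$$

Only open labels contribute to this integral. By (22) and (23),

$$0\le Y\le(1+o(1))\tfrac4{27}v_RT,\qquad|\xi|\le C\ell.$$

In particular, $S_G/2\le S_G+X\le C$. By (3) and (23), the integral of $Y$ over any unit interval is $O(\ell T^2)=O(\ell^2)$. Finally, (6) gives

$$\frac d{dt}(G-Y)=-(S_G+X)(G-Y)-(S_G+X)Y,$$

so $|G-Y|=O(\ell^2)$ at all times. The width is therefore at most $(1+o(1))\frac4{27}v_RT$. Letting $\gamma\to0$ completes the proof. ∎

### 4.2 When the Tube Cannot Be Narrowed

The next result shows why the reserve condition, the delivery route and the gut model are needed. Its proof uses only $u\ge0$.

**Proposition 4.2.** *In each of the following cases, $W$ is bounded below by a positive constant independent of $\Delta$, $T_s$, $\tau$ and $\overline u$. This holds even if the patient is known and meals are announced.*

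*(a) $N=\infty$ and $\sigma<0$.*

*(b) The gut model is replaced by the condition $0\le D\le\overline D$ of [1], with $\overline D>0$.*

*(c) The input in (1) is replaced by $u_{sc}$, where $\dot u_{sc}=\alpha(u-u_{sc})$, $\alpha>0$, and $u_{sc}=nVI_b$ for $t\le0$.*

The constant may also depend on $\overline D$ in (b) and on $\alpha$ in (c).

**Proof.** Suppose that a tube of width $\rho\le G_b/2$ is held. For any fixed test function $\psi$, Lemma 2.2(b), whose proof needs only that $D$ is bounded, gives

$$\theta\int u\psi=\big\langle b+p(\partial)D,\psi\big\rangle+O(\rho). \tag{24}$$

In case (c), the left side has $u_{sc}$ in place of $u$. It suffices to find a disturbance and a function $\psi$ for which the left side is always nonnegative and the bracket is negative.

In case (a), choose a patient and an intake with $F(t_0)<0$, and stop the intake after $t_0$. Then $b+p(\partial)D=F<0$ on a short interval after $t_0$. Take a nonnegative bump $\psi$ supported there.

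In case (b), take $D=\overline D(1-\cos\Omega t)/2$ for $t\ge0$. For large $\Omega$, we have $b+p(\partial)D<0$ near the maxima of $D$, and the same choice of $\psi$ works.

In case (c), give one bite of mass $m$ at time zero. Let $\varphi(t)=\varphi_0(t/a)$, where $\varphi_0\ge0$ is a smooth bump with $\varphi_0'(0)=1$. Put $\psi=\alpha\varphi-\dot\varphi$. Then $\int u_{sc}\psi=\alpha\int u\varphi\ge0$. The bracket in (24) equals $m\psi(0)+\int F\psi=-m/a+O(1)$, which is negative for a small fixed $a$. ∎

The mechanism in (c), insulin that acts more slowly than food, is the one identified in [7].

## 5 Evaluation on the Benchmark Parameters

This section checks (FC) by direct calculation. No simulations are used.

The nominal patient of [1] has $G_b=80$ mg/dL, $V=12$ L, $P_2=0.025$ min⁻¹, $n=5/54$ min⁻¹ and $P_3=1.3\times10^{-5}$ (mU/L)⁻¹min⁻². That paper gives no numerical values for $k$ or $I_b$. We take $k=0.025$ min⁻¹, following [4], and assume $I_b=15$ mU/L. Write $m=k^2M$. With 80% bioavailability and a glucose distribution volume of 112 dL, a 70 g meal corresponds to $M=500$ mg/dL.

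**Nominal patient.** Here $k=P_2<n$. Thus (FC) holds for every meal size, and both Theorem 3.1 and Theorem 4.1 apply.

**Uncertain patients.** The Monte Carlo study of [1] varies $S_G$, $P_2$ and $P_3$ by ±30%, and $G_b$ and $I_b$ by ±10%. By (7), $F$ is smallest when $P_2$ and $b$ are smallest. In that case $F=b+AQ-BD$, with

$$A\approx0.0601,\qquad B\approx5.07\times10^{-4},\qquad b=8.19\times10^{-4}.$$

Use $D(t)=\int_0^\infty e^{-ka}Q(t-a)\,da$ and $Q(t-a)\le\min\{m,e^{ka}Q(t)\}$. Splitting the integral at $a=A/B$ gives

$$F\ge b-BkMe^{-kA/B}\ge8.19\times10^{-4}-6.6\times10^{-7}M.$$

Hence (FC) holds over the whole uncertainty set for $M\le1200$ mg/dL, or 168 g of carbohydrate.

**Range of the asymptotics.** In Theorem 4.1, a pump limit costs as much as an extra sensor delay of $m/(2\theta\overline u)$. For a 70 g meal and the 144 mU/min pump of [1], this is about 12.5 minutes. That pump has $\theta\overline u\approx0.0125<f\approx0.0226$, so it lies outside the asymptotic regime. We do not claim a numerical width for it.

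## 6 Discussion and Future Work

Under (FC), the results show what each hardware improvement is worth once the effective latency is small. Sampling period, delay and inverse pump limit enter through their sum, so the largest of them governs the latency term. Reducing the sensor error gives a less than proportional gain. Exact knowledge of the patient changes only the constant factor.

Sensor error also distinguishes between eating patterns. With an exact continuous sensor and the hypotheses of Theorem 4.1, one full meal is asymptotically the worst case. With a noisy sensor, a benchmark made of a few separate meals can understate the worst-case width by the unbounded factor $\Delta^{-3/20}$.

The constants in Theorem 3.1 have not been optimized, and the law (9) is not proposed for clinical use. The borderline case $\sigma=0$, stochastic sensor errors, and the exact constant with sampling or noise are not treated. For subcutaneous delivery, Proposition 4.2 shows that the limiting width is positive, but its value remains to be found.

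## 7 Conclusion

We determined the order of the narrowest glycemic safety tube for the Bergman model with intravenous insulin, a two-compartment gut and a positive insulin reserve. For small effective latency $\ell$, the width is of order $\ell^{3/2}$. A closed-form law attains this order for all patients in a compact set without lowering glucose below its basal value, and no deterministic causal controller improves on it by more than a constant factor. For a known patient with an exact continuous sensor and $k\le\min\{P_2,n\}$, the leading constant is explicit.
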